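# A Viscosity Ishikawa Method for Variational Inequalities and Families of Lipschitz Pseudocontractions in $L_p$ and Related Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alghamdi, Shahzad, and Zegeye proved in Hilbert space that a viscosity Ishikawa method converges strongly to a common solution of finitely many Lipschitz pseudocontractive fixed point problems and inverse strongly monotone variational inequalities. Using suitable vanishing steps, we extend this theorem to every uniformly convex and uniformly smooth space $E$ such that $E$ or $E^*$ is $q$-uniformly convex for some $q<3$. This includes all $L_p$, $1<p<\infty$. The families may be countable. If one auxiliary point per inequality is stored, the operators in the inequalities need only be Lipschitz and accretive. We assume that a common solution exists and, when inequalities are present, that the domain is a sunny nonexpansive retract. With $m$ evaluations of a pseudocontraction per step instead of two, the condition becomes $q<m+1$. One explicit choice of parameters works throughout this range, and for each $q>m+1$ that choice fails in some finite-dimensional space.

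## 1. Introduction

Throughout, $E$ is a smooth real Banach space with normalized duality mapping $J$, and $C\subseteq E$ is nonempty, closed, and convex. The *variational inequality problem* for $A:C\to E$, in the form of [1], asks for a point of
$$\mathrm{VI}(C,A)=\{x^*\in C:\langle Ax^*,J(x-x^*)\rangle\ge0\ \ \forall x\in C\}.$$

The mapping $A$ is *accretive* if $\langle Ax-Ay,J(x-y)\rangle\ge0$ for all $x,y\in C$. In that case
$$\|x-y\|\le\|x-y+t(Ax-Ay)\|\qquad(t\ge0).\tag{1}$$
It is *inverse strongly accretive* if $\langle Ax-Ay,J(x-y)\rangle\ge\gamma\|Ax-Ay\|^2$ for some $\gamma>0$. A mapping $T:C\to C$ is *pseudocontractive* if $I-T$ is accretive, and *strictly pseudocontractive* if $I-T$ is inverse strongly accretive. We write $F(T)$ for its fixed point set.

The modulus of convexity of $E$ is
$$\delta_E(\varepsilon)=\inf\{1-\|u+v\|/2:\ \|u\|,\|v\|\le1,\ \|u-v\|\ge\varepsilon\},\qquad 0<\varepsilon\le2.$$
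For $q\ge2$, the space is *$q$-uniformly convex* if $\delta_E(\varepsilon)\ge c\varepsilon^q$ for some $c>0$. Our geometric hypothesis is the following.

> $(H_q)$ $E$ is uniformly convex and uniformly smooth, and at least one of $E$ and $E^*$ is $q$-uniformly convex.

The spaces $L_p$, $\ell_p$, and the Schatten classes are 2-uniformly convex for $1<p\le2$ [2]. Hence they satisfy $(H_2)$ for **every** $1<p<\infty$.

Mann's iteration can fail for Lipschitz pseudocontractions [3], whereas Ishikawa's two-step iteration converges on compact convex subsets of Hilbert space [4]. Alghamdi, Shahzad, and Zegeye [5] combined Ishikawa's step with Moudafi's viscosity term [6]:
$$\begin{aligned}y_n&=(1-\lambda_n)x_n+\lambda_nT_nx_n,\\ x_{n+1}&=\alpha_nf(x_n)+(1-\alpha_n)(a_nx_n+b_nT_ny_n+c_nGx_n).\end{aligned}\tag{2}$$
Here $f$ is a contraction, $T_n$ cycles through finitely many Lipschitz pseudocontractions, and $G=e_0I+\sum_{j=1}^Ne_jP_C(I-\gamma A_j)$ with inverse strongly accretive $A_j$. Their Theorem 10 asserts strong convergence to a common solution in Hilbert space. Later methods, such as [7, 8], admit pseudomonotone operators and adaptive steps, also in Hilbert space.

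The closest results known to us in Banach spaces are of three kinds.

- Explicit methods for inverse strongly accretive and strictly pseudocontractive mappings are given in [1, 9].
- Explicit methods for one Lipschitz pseudocontraction, or a semigroup of them, are due to Chidume and Zegeye [10, 11]; see also [12] for one mapping. A general family cannot be reduced to one mapping by averaging. For instance, if $B$ is a quarter turn of the plane, the pseudocontractions $I\pm B$ fix only $0$, while their average is $I$.
- More general mappings are handled by implicit steps or exact resolvents, as in Jung [13] and Aoyama and Toyoda [14]. Uba's recent theorem [15] on countable families of mappings into $E^*$ uses resolvents and shrinking projections.

*Does the explicit scheme (2) itself remain convergent outside Hilbert space, and what geometry does it need?*

We show that, with suitable vanishing steps, it converges under $(H_q)$ for every $q<3$, provided that $P_C$ can be replaced by a sunny nonexpansive retraction. Theorem 8 also covers countable families, a variant for Lipschitz accretive $A_j$, and an $m$-step version for $q<m+1$. It contains [5, Theorem 10]. Example 2 shows that the threshold $m+1$ is sharp for our explicit parameters.

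The main difficulty is as follows. Ishikawa's step differs from a resolvent step by $O(\lambda^3)$. In $L_p$ with $p\ge3$, uniform convexity guarantees a gain of order only $\lambda^p$ from the resolvent, which does not dominate this error. We replace $I-T$ by a linear accretive operator that has the same increment between two given points, and then pass to its adjoint. The convexity of $E^*$ then gives a gain of order $\lambda^2$.

Several ingredients are borrowed. Nemirovski [16] viewed extragradient steps as Picard approximations of a resolvent. Reusing the previous auxiliary point is Popov's idea [17]. Linearization by smoothing and weak compactness goes back to Lindenstrauss; see [18, Chapter 7]. Our division into two cases is in the spirit of Maingé [19].

## 2. Preliminaries

In this section $E$ is uniformly convex and uniformly smooth. In particular, $E$ is reflexive and $J$ is uniformly continuous on bounded sets. Lemmas 1–4 are standard.

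**Lemma 1** (see [20]). *For all $x,y\in E$,*
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.$$
*A retraction $Q$ of a convex set $D$ onto $D'\subseteq D$ is sunny and nonexpansive if and only if $\langle x-Qx,J(v-Qx)\rangle\le0$ for all $x\in D$ and $v\in D'$.*

Consequently, if $Q_C:E\to C$ is a sunny nonexpansive retraction, then $\mathrm{VI}(C,A)=F(Q_C(I-\gamma A))$ for every $\gamma>0$.

**Lemma 2** (see [21]). *Let $S_k:C\to C$ be finitely or countably many nonexpansive mappings with a common fixed point, and let $\pi_k>0$ with $\sum\pi_k=1$. Then $\sum\pi_kS_k$ is well defined and nonexpansive, and its fixed point set is $\bigcap F(S_k)$.*

**Lemma 3** (see [22]). *Let $S:C\to C$ be nonexpansive with $F(S)\ne\emptyset$. There is a sunny nonexpansive retraction $Q$ of $C$ onto $F(S)$. If $u\in C$, $\{v_k\}\subset C$ is bounded, and $v_k-Sv_k\to0$, then*
$$\limsup_k\langle u-Qu,J(v_k-Qu)\rangle\le0.$$

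*Proof.* Reich's theorem [22] states that $Q$ exists and that the solutions of $u_t=tu+(1-t)Su_t$ converge strongly to $Qu$ as $t\downarrow0$. Since $I-S$ is accretive,
$$\langle u-u_t,J(v_k-u_t)\rangle\le\tfrac{1-t}{t}\|v_k-Sv_k\|\,\|v_k-u_t\|.$$
Let $k\to\infty$ and then $t\downarrow0$. □

**Lemma 4.** (i) *Let $T:C\to C$ be an $L$-Lipschitz pseudocontraction, where $L\ge1$, and let $0<\lambda\le1/(2L)$. For $x\in C$, let $R_\lambda x$ be the fixed point of the contraction*
$$\Phi_x(y)=(1-\lambda)x+\lambda Ty.$$
*Then*
$$x=R_\lambda x+\mu(I-T)R_\lambda x,\qquad \mu=\lambda/(1-\lambda)\in[\lambda,2\lambda].\tag{3}$$
*Moreover, $R_\lambda$ is nonexpansive, $F(R_\lambda)=F(T)$, and $\|x-R_\lambda x\|\le\|x-Tx\|$.*

(ii) *Let $Q_C:E\to C$ be a sunny nonexpansive retraction, let $A:C\to E$ be accretive, and let $\gamma>0$ be such that $\gamma A$ has Lipschitz constant less than $1$. For $x\in C$, let $Wx$ be the fixed point of $z\mapsto Q_C(x-\gamma Az)$. Then $W$ is nonexpansive and $F(W)=\mathrm{VI}(C,A)$.*

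*Proof.* (i) Equation (3) is a rearrangement of the fixed point equation. The other assertions follow from (1), (3), and $\mu\le1$.

(ii) Put $z=Wx$ and $z'=Wx'$. Adding the inequalities of Lemma 1 for these two points gives
$$\|z-z'\|^2+\gamma\langle Az-Az',J(z-z')\rangle\le\langle x-x',J(z-z')\rangle.$$
Thus $\|z-z'\|\le\|x-x'\|$. Finally, $Wx=x$ means that $x=Q_C(x-\gamma Ax)$. □

The next three lemmas replace the Hilbert space identities used in [5].

**Lemma 5.** *Let $V$ be the closed linear span of $C-C$, let $A:C\to V$ be accretive and $K$-Lipschitz, and let $u,v\in C$. Then there is a linear accretive operator $B:V\to V$ with $\|B\|\le K$ and $B(u-v)=Au-Av$.*

*Proof.* We may assume $u\neq v$. Let $F\subset C$ be a finite set containing $u$ and $v$. Put $V_F=\operatorname{span}(F-F)$, and choose $o$ in the relative interior of $\operatorname{conv}F$. For $t\in(0,1)$, the segment joining
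$$u_t=(1-t)u+to\qquad\text{and}\qquad v_t=(1-t)v+to$$
lies in that relative interior.

Let $\varphi$ be a smooth probability density on $V_F$, supported in a sufficiently small ball about $0$ of radius at most $t$. Then
$$\tilde A(x)=\int_{V_F}A(x-h)\varphi(h)\,dh$$
is defined and continuously differentiable on a neighborhood of the segment in the affine hull of $F$. It is $K$-Lipschitz, and $\|\tilde Ax-Ax\|\le Kt$. It is also accretive, because $\langle A(x-h)-A(y-h),J(x-y)\rangle\ge0$ for each $h$. Hence the linear mapping
$$B_{F,t}=\int_0^1\tilde A'(v_t+s(u_t-v_t))\,ds:\ V_F\to V$$
satisfies
$$\|B_{F,t}\|\le K,\qquad \langle B_{F,t}h,Jh\rangle\ge0,\qquad (1-t)B_{F,t}(u-v)=\tilde Au_t-\tilde Av_t.$$

For each $k\in\mathbb N$, choose $t$ so small that $\|B_{F,t}(u-v)-(Au-Av)\|\le1/k$. Call the resulting mapping $B^{F,k}$, and extend it by zero outside $V_F$.

Order the pairs $(F,k)$ by inclusion of $F$ and size of $k$. Closed balls of $V$ are weakly compact, so by Tychonoff's theorem a subnet of $B^{F,k}$ converges weakly at every point of $\operatorname{span}(C-C)$. Any two such points eventually belong to $V_F$. The limit $B$ is therefore linear and accretive, has norm at most $K$, and satisfies $B(u-v)=Au-Av$. Its continuous extension to $V$ has the same properties. □

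**Lemma 6.** *Assume $(H_q)$, and let $K>0$ and $0<\varepsilon\le1$. There is $\kappa>0$ with the following property. If $B$ is a linear accretive operator on a closed subspace $V$ of $E$, $\|B\|\le K$, $0<\mu\le1$, and*
$$v=w+\mu Bw,\qquad\|v\|=1,\qquad\|Bw\|\ge\varepsilon,$$
*then $\|w\|\le1-\kappa\mu^q$.*

*Proof.* By (1), $\|(I+tB)h\|\ge\|h\|$ for all $t\ge0$. Since $I+tB$ is invertible at $t=0$, the method of continuity shows that $(I+tB)^{-1}$ exists and has norm at most $1$ for all $t\ge0$. The same then holds for $(I+tB^*)^{-1}$ on $V^*$. Put $\eta=1-\|w\|\ge0$.

Suppose first that $\delta_E(s)\ge cs^q$. We have
$$\|(v+w)/2\|=\|w+\tfrac\mu2Bw\|\ge1-\eta,\qquad\|v-w\|\ge\mu\varepsilon.$$
Hence $\eta\ge c\varepsilon^q\mu^q$.

Suppose next that $\delta_{E^*}(s)\ge cs^q$. Taking norm-preserving extensions of functionals shows that $\delta_{V^*}\ge\delta_{E^*}$. Choose $\xi\in V^*$ with $\|\xi\|=1$ and $\langle w,\xi\rangle=\|w\|$, and put
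$$\zeta=(I+\mu B^*)^{-1}\xi,\qquad\beta=\|B^*\zeta\|.$$
Then $1\ge\|\zeta\|\ge\langle v,\zeta\rangle=\langle w,\xi\rangle=1-\eta$. Also,
$$\|(\xi+\zeta)/2\|=\|\zeta+\tfrac\mu2B^*\zeta\|\ge\|\zeta\|\ge1-\eta,\qquad\|\xi-\zeta\|=\mu\beta.$$
It follows that
$$\eta\ge c\beta^q\mu^q.\tag{4}$$

Now let $u=(I+B)^{-1}v$. Then $\|u\|\le1$ and
$$\langle u,\zeta\rangle=\langle v,\zeta\rangle-\langle u,B^*\zeta\rangle\ge1-\eta-\beta,$$
so $\|(u+v)/2\|\ge1-\eta-\beta$. On the other hand, $(I+B)(v-u)=Bv=(I+\mu B)Bw$, which gives $\|v-u\|\ge\varepsilon/(1+K)$. Therefore
$$\eta+\beta\ge d:=\delta_E\big(\varepsilon/(1+K)\big)>0.$$
Either $\eta\ge d/2\ge(d/2)\mu^q$, or $\beta\ge d/2$ and (4) applies. So $\kappa=\min\{d/2,c(d/2)^q\}$ works. □

**Lemma 7.** *Assume $(H_q)$. Let $m\ge2$ be an integer, $L\ge1$, and $0<\varepsilon\le1$. There is $\kappa>0$ such that the following holds for every $L$-Lipschitz pseudocontraction $T:C\to C$ and all $x^*\in F(T)$, $x\in C$, and $0<\lambda\le1/(2L)$. With $Ux=\Phi_x^m(x)$ and $\sigma=4(L\lambda)^{m+1}$,*
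$$\|Ux-x^*\|\le(1+\sigma)\|x-x^*\|,\tag{5}$$
$$\|Ux-x^*\|\le(1+\sigma-\kappa\lambda^q)\|x-x^*\|\quad\text{if }\ \|x-Tx\|\ge\varepsilon\|x-x^*\|.\tag{6}$$

*If $E$ is a Hilbert space and $m=q=2$, then (5) and (6) hold with $\sigma=0$ for any $L>0$ and $0<\lambda\le\bar\lambda<1/(1+\sqrt{1+L^2})$. In this case $\kappa$ also depends on $\bar\lambda$.*

*Proof.* We may assume $x\ne x^*$. Put $A=I-T$ and $r=R_\lambda x$. The mapping $A$ is $2L$-Lipschitz and takes values in $C-C$. By (3),
$$\|x-r\|=\mu\|Ar\|\le4L\lambda\|x-x^*\|.$$
Since $\Phi_x$ is $L\lambda$-Lipschitz and fixes $r$,
$$\|Ux-r\|\le(L\lambda)^m\|x-r\|\le\sigma\|x-x^*\|.\tag{7}$$
Together with $\|r-x^*\|\le\|x-x^*\|$, this proves (5).

Suppose that $\|Ax\|\ge\varepsilon\|x-x^*\|$. Lemma 5 gives a linear accretive $B$ with $\|B\|\le2L$ and $B(r-x^*)=Ar$. Put
$$v=\frac{x-x^*}{\|x-x^*\|},\qquad w=\frac{r-x^*}{\|x-x^*\|}.$$
Then $v=w+\mu Bw$ by (3). Since $\|Ax\|\le(1+2L\mu)\|Ar\|\le3\|Ar\|$, we have $\|Bw\|\ge\varepsilon/3$. Lemma 6 gives $\|r-x^*\|\le(1-\kappa\lambda^q)\|x-x^*\|$, and (7) yields (6).

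In Hilbert space, Ishikawa's inequality [4] (compare [5, (18) and (21)]) reads
$$\|Ux-x^*\|^2\le\|x-x^*\|^2-\lambda^2(1-2\lambda-L^2\lambda^2)\|x-Tx\|^2.$$
The last assertion follows with $\kappa=\varepsilon^2(1-2\bar\lambda-L^2\bar\lambda^2)/2$. □

## 3. Main Result

Fix an integer $m\ge2$ and a number $q$ with $2\le q<m+1$. Let $\mathcal I\neq\emptyset$ and $\mathcal J$ be finite or infinite sets of positive integers. Let $e_0\ge0$ and $e_j>0$, $j\in\mathcal J$, have sum $1$.

Let $\{i(n)\}\subset\mathcal I$ take each value $i\in\mathcal I$ infinitely often, with bounded gaps. The bound may depend on $i$. Cyclic order qualifies when $\mathcal I$ is finite. When $\mathcal I=\mathbb N$, one can let $i(n)-1$ be the exponent of $2$ in $n+1$.

The parameters $a_n,b_n,c_n,\alpha_n,\lambda_n\in(0,1)$ are assumed to satisfy the following conditions.

- **(C1)** $a_n+b_n+c_n=1$ and $b_n/\lambda_n+2c_n\le1$.
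- **(C2)** $\sum\alpha_n=\infty$, and $\alpha_{n+k}/\beta_n\to0$ for each fixed $k\in\mathbb Z$, where $\beta_n=\min\{c_n,b_n\lambda_n^{q-1}\}$.
- **(C3)** $b_n\lambda_n^m=o(\alpha_n)$.

In case (b) of the theorem we also require:

- **(C4)** $s_n:=b_n+c_n$ satisfies $s_{n+1}/s_n\to1$ and $c_ns_n=o(\alpha_n)$.

For example, take
$$\lambda_n=(n+2)^{-1/(m+1)},\qquad b_n=\frac{\lambda_n}2,\qquad\alpha_n=\frac{\log(n+2)}{n+2},\qquad a_n=1-b_n-c_n.\tag{8}$$
With $c_n=1/4$, conditions (C1)–(C3) hold. With $c_n=\lambda_n^m/4$, conditions (C1)–(C4) hold. These choices work for all $q<m+1$ at once and involve no Lipschitz constants.

**Theorem 8.** *Let $E$ satisfy $(H_q)$, where $2\le q<m+1$. Let $C\subseteq E$ be nonempty, closed, and convex. If $\mathcal J\neq\emptyset$, assume that there is a sunny nonexpansive retraction $Q_C$ of $E$ onto $C$. Let $T_i:C\to C$, $i\in\mathcal I$, be $L$-Lipschitz pseudocontractions. Let $A_j:C\to E$, $j\in\mathcal J$, be accretive, and let $\gamma_j>0$. Let $f:C\to C$ be a contraction with constant $\rho\in[0,1)$. Suppose that*
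$$\mathcal F=\bigcap_{i\in\mathcal I}F(T_i)\cap\bigcap_{j\in\mathcal J}\mathrm{VI}(C,A_j)\ne\emptyset$$
*and that (C1)–(C3) hold. Starting from $x_0\in C$, define*
$$\begin{aligned}
y_{n,0}&=x_n,\qquad y_{n,l}=(1-\lambda_n)x_n+\lambda_nT_{i(n)}y_{n,l-1}\quad(1\le l\le m-1),\\
z_{j,n}&=Q_C(x_n-\gamma_jA_jw_{j,n}),\qquad g_n=e_0x_n+\sum_{j\in\mathcal J}e_jz_{j,n},\\
x_{n+1}&=\alpha_nf(x_n)+(1-\alpha_n)\big(a_nx_n+b_nT_{i(n)}y_{n,m-1}+c_ng_n\big),
\end{aligned}\tag{9}$$
*in either of the following situations:*

(a) *every $I-\gamma_jA_j$ is nonexpansive, and $w_{j,n}=x_n$;*

(b) *the mappings $\gamma_jA_j$ have a common Lipschitz constant $\nu<1$, (C4) holds, $w_{j,0}=x_0$, and $w_{j,n}=z_{j,n-1}$ for $n\geq1$.*

*Then $\{x_n\}$ converges strongly to the unique $x^*\in\mathcal F$ such that*
$$\langle x^*-f(x^*),J(x-x^*)\rangle\ge0\qquad\forall x\in\mathcal F.\tag{10}$$

*If $E$ is a Hilbert space and $m=q=2$, then (C3) may be replaced by*

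**(C3′)** $\ \sup_n\lambda_n<1/(1+\sqrt{1+L^2})$.

*Proof.* In case (a), let $G_j=Q_C(I-\gamma_jA_j)$. In case (b), let $G_j$ be the mapping $W$ of Lemma 4(ii) for $\gamma_jA_j$. In both cases $G_j$ is nonexpansive and $F(G_j)=\mathrm{VI}(C,A_j)$.

Let $R_i$ be the mapping of Lemma 4(i) for $T_i$, with $\lambda=1/(2\max\{L,1\})$. Choose $\pi_i>0$ with sum $1$, and put
$$G=e_0I+\sum_je_jG_j,\qquad S=\tfrac12G+\tfrac12\sum_i\pi_iR_i.$$
By Lemma 2, both mappings are nonexpansive and $F(S)=\mathcal F$.

Let $Q$ be the retraction of Lemma 3 for $S$, and let $x^*$ be the fixed point of the contraction $Q\circ f$. By Lemma 1, $x^*$ solves (10). If $x'$ is another solution, adding the two inequalities gives $\|x^*-x'\|^2\le\rho\|x^*-x'\|^2$, so $x'=x^*$.

Write
$$d_n=\|x_n-x^*\|,\qquad D_n=1+\max_{k\le n}d_k,\qquad t_n=\sup_j\|z_{j,n}-G_jx_n\|,$$
$$r_n=\max\{\|x_n-T_{i(n)}x_n\|,\ \|x_n-Gx_n\|\}\le(2+L)d_n,$$
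with $t_n=0$ if $\mathcal J=\emptyset$. Below, $K$ denotes constants that do not depend on $n$.

Whenever $t_n$ is finite, the series defining $g_n$ converges, $g_n\in C$, and $\|g_n-Gx_n\|\le t_n$. Induction on $l$ gives $\|T_{i(n)}y_{n,l}-x_n\|\le(1+L)^lr_n$. Thus, with $\Lambda=(1+L)^{m-1}$,
$$\|x_{n+1}-x_n\|\le\alpha_n\|f(x_n)-x_n\|+(b_n+c_n)\Lambda r_n+c_nt_n.\tag{11}$$

We first show that
$$c_nt_n=o(\alpha_n)D_n.\tag{12}$$
In case (a), $t_n=0$. In case (b), the definition of $G_j$ gives
$$t_0\le2d_0,\qquad t_{n+1}\le\nu\sup_j\|z_{j,n}-G_jx_{n+1}\|\le\nu\big(t_n+\|x_{n+1}-x_n\|\big).$$
In particular, every $t_n$ is finite and (9) is well defined. By (C2) and (C4), $\alpha_n=o(c_n)$ and $s_n\to0$. Hence (11) gives $\|x_{n+1}-x_n\|\le Ks_nD_n+s_nt_n$. Since $D_{n+1}\ge D_n$,
$$\frac{t_{n+1}}{s_{n+1}D_{n+1}}\le\nu\,\frac{s_n}{s_{n+1}}\left[(1+s_n)\frac{t_n}{s_nD_n}+K\right].$$
The coefficient of $t_n/(s_nD_n)$ tends to $\nu<1$, so this ratio is bounded. Now (C4) gives (12).

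Next we prove that $\{x_n\}$ is bounded. Under (C3), we may enlarge $L$ so that $L\ge1$. Moreover,
$$\lambda_n^{m+1-q}\le\frac{b_n\lambda_n^m}{\alpha_n}\cdot\frac{\alpha_n}{\beta_n}\to0,$$
so Lemma 7 applies for large $n$, with $\sigma_n=4(L\lambda_n)^{m+1}$. Under (C3′), it applies with $\sigma_n=0$. Put $\theta_n=b_n/\lambda_n$. In both cases $\theta_n\sigma_n=o(\alpha_n)$. From now on, $n$ is large.

The point $u_n=(1-\lambda_n)x_n+\lambda_nT_{i(n)}y_{n,m-1}$ is the point $Ux_n$ of Lemma 7 for $T_{i(n)}$ and $\lambda_n$. The point $v_n=a_nx_n+b_nT_{i(n)}y_{n,m-1}+c_ng_n$ can be written as
$$v_n=(1-\theta_n-2c_n)x_n+\theta_nu_n+2c_n\frac{x_n+Gx_n}2+c_n(g_n-Gx_n).$$
Define
$$\Delta_n=\theta_n\big[(1+\sigma_n)d_n-\|u_n-x^*\|\big]+2c_n\left[d_n-\Big\|\frac{x_n+Gx_n}2-x^*\Big\|\right].$$
Both brackets are nonnegative, by (5) and the nonexpansiveness of $G$. By (C1) and (12),
$$\|v_n-x^*\|\le d_n-\Delta_n+\eta_n,\qquad\eta_n:=\theta_n\sigma_nd_n+c_nt_n=o(\alpha_n)D_n.\tag{13}$$
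Eventually $\eta_n\le(1-\rho)\alpha_nD_n/2$, and then
$$1+d_{n+1}\le\Big(1-\frac{1-\rho}2\alpha_n\Big)D_n+\alpha_n\big(1+\|f(x^*)-x^*\|\big).$$
Therefore
$$D_{n+1}\le\max\Big\{D_n,\ \frac{2(1+\|f(x^*)-x^*\|)}{1-\rho}\Big\}.$$
It follows that $D:=\sup_nD_n<\infty$ and $\eta_n=o(\alpha_n)$.

Since $\alpha_n\to0$, inequalities (11) and (13) now give
$$\|x_{n+1}-x_n\|\le\Lambda r_n+K\alpha_n,\qquad d_{n+1}\le d_n-\tfrac12\Delta_n+K\alpha_n.\tag{14}$$
We also have
$$x_{n+1}-x^*=\big[\alpha_n(f(x_n)-f(x^*))+(1-\alpha_n)(v_n-x^*)\big]+\alpha_n(f(x^*)-x^*),$$
and the bracket has norm at most $(1-(1-\rho)\alpha_n)d_n+\eta_n$. By Lemma 1,
$$d_{n+1}^2\le(1-(1-\rho)\alpha_n)d_n^2+2\alpha_n\langle f(x^*)-x^*,J(x_{n+1}-x^*)\rangle+o(\alpha_n).\tag{15}$$

Fix $\tau>0$. We claim that there are $\varepsilon\in(0,1]$ and a finite nonempty set $\mathcal I_0\subseteq\mathcal I$ such that, for $x\in C$ with $\|x-x^*\|\le D$,
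$$\|x-Gx\|\le\varepsilon\ \text{ and }\ \max_{i\in\mathcal I_0}\|x-T_ix\|\le\varepsilon\quad\Longrightarrow\quad\langle f(x^*)-x^*,J(x-x^*)\rangle\le\tau.\tag{16}$$
Otherwise there is a bounded sequence $\{x'_k\}$ that violates the conclusion, with $x'_k-Gx'_k\to0$ and $x'_k-T_ix'_k\to0$ for every $i$. By Lemma 4,
$$\|x'_k-R_ix'_k\|\le\min\{2D,\|x'_k-T_ix'_k\|\}.$$
Dominated convergence gives $x'_k-Sx'_k\to0$. This contradicts Lemma 3 with $u=f(x^*)$, and proves the claim.

Choose $h$ so that any $h$ consecutive terms of $\{i(n)\}$ include every element of $\mathcal I_0$. Put
$$\varepsilon'=\frac{\varepsilon}{1+h(2+L)(\Lambda+1)},\qquad\tau'=\frac{3\tau}{1-\rho},$$
$$\bar\alpha_n=\sum_{k=n}^{n+h-1}\alpha_k,\qquad\psi_n=\max\{d_n^2-\tau',0\}.$$
We show that, for all large $n$,
$$\psi_{n+h}\le e^{-(1-\rho)\bar\alpha_n}\psi_n.\tag{17}$$

*Case 1: $r_k\le\varepsilon'$ for all $k\in\{n,\dots,n+h-1\}$.* For large $n$, (14) shows that the points $x_n,\dots,x_{n+h}$ lie within $h(\Lambda+1)\varepsilon'$ of one another. The mappings $I-G$ and $I-T_i$, $i\in\mathcal I_0$, are $(2+L)$-Lipschitz, and each has norm at most $\varepsilon'$ at one of these points. Thus all the points satisfy the hypothesis of (16). By (15),
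$$d_{k+1}^2-\tau'\le(1-(1-\rho)\alpha_k)(d_k^2-\tau')\qquad(n\le k<n+h),$$
and (17) follows.

*Case 2: $r_k>\varepsilon'$ for some $k\in\{n,\dots,n+h-1\}$.* Then $d_k\ge\varepsilon'/(2+L)$ and $r_k\ge(\varepsilon'/D)d_k$.

If $r_k=\|x_k-T_{i(k)}x_k\|$, then (6) gives $\Delta_k\ge\kappa b_k\lambda_k^{q-1}d_k$. If $r_k=\|x_k-Gx_k\|$, then uniform convexity gives $\Delta_k\ge2c_k\delta_E(\varepsilon'/D)d_k$. Either way, $\Delta_k\ge\kappa'\beta_k$ with $\kappa'>0$ independent of $n$ and $k$.

By (C2), $\bar\alpha_n/\beta_k\to0$ uniformly for $n\le k<n+h$. Summing the second inequality of (14), we get for large $n$
$$d_{n+h}\le d_n-\tfrac12\kappa'\beta_k+K\bar\alpha_n\le d_n-D\bar\alpha_n\le e^{-\bar\alpha_n}d_n.$$
Hence $d_{n+h}^2-\tau'\le e^{-2\bar\alpha_n}(d_n^2-\tau')$, which again gives (17).

Iterate (17) along each residue class modulo $h$. Since $\sum\alpha_n=\infty$, we obtain $\psi_n\to0$, that is,
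$$\limsup_n d_n^2\le\frac{3\tau}{1-\rho}.$$
As $\tau>0$ was arbitrary, $x_n\to x^*$. □

For $m=q=2$ and the parameters (8), we obtain the following statement.

**Corollary 9.** *Let $C$ be a nonempty closed convex sunny nonexpansive retract of $L_p$, $1<p<\infty$. Let $T_1,\dots,T_M:C\to C$ be Lipschitz pseudocontractions, let $A_1,\dots,A_N:C\to L_p$ be accretive and $L'$-Lipschitz, and let $f:C\to C$ be a contraction. Suppose that $\mathcal F\ne\emptyset$. Run (9) as in case (b), with $m=2$, cyclic order, $0<\gamma_j<1/L'$, the parameters (8), and $c_n=\lambda_n^2/4$. Then $\{x_n\}$ converges strongly to the solution of (10).*

When $\mathcal J=\emptyset$, we have $g_n=x_n$, and no retraction is needed.

**Corollary 10.** *Let $E$ satisfy $(H_q)$ for some $q<3$, and let $C\subseteq E$ be nonempty, closed, and convex. Let $T_i:C\to C$, $i\in\mathcal I$, be $L$-Lipschitz pseudocontractions with $\mathcal F=\bigcap_iF(T_i)\ne\emptyset$, and let $f:C\to C$ be a contraction. With the parameters (8) for $m=2$ and any $x_0\in C$, the sequence*
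$$\begin{aligned}y_n&=(1-\lambda_n)x_n+\lambda_nT_{i(n)}x_n,\\x_{n+1}&=\alpha_nf(x_n)+(1-\alpha_n)\big((1-b_n)x_n+b_nT_{i(n)}y_n\big)\end{aligned}$$
*converges strongly to the solution of (10).*

The alternative (C3′) recovers [5, Theorem 10].

**Corollary 11.** *Let $C$ be a nonempty closed convex subset of a Hilbert space. In (2), let $T_1,\dots,T_M:C\to C$ be $L$-Lipschitz pseudocontractions, let $A_1,\dots,A_N$ be inverse strongly accretive with constant $\gamma_0$, and let $0<\gamma<2\gamma_0$. Let $f:C\to C$ be a contraction, and suppose that $\mathcal F\neq\emptyset$. In place of (C1)–(C3), assume that $a_n,b_n,c_n$ have sum $1$ and are bounded away from zero, that $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and that*
$$b_n+c_n\le\lambda_n\le\bar\lambda<1/(1+\sqrt{1+L^2}).$$
*Then $\{x_n\}$ converges strongly to the solution of (10).*

*Proof.* The mappings $I-\gamma A_j$ are nonexpansive and $Q_C=P_C$, so (2) is case (a) of (9) with $m=2$. Since $\lambda_n<1/2$,
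$$b_n/\lambda_n+2c_n\le(b_n+c_n)/\lambda_n\le1.$$
Also $\inf_n\beta_n>0$. Thus (C1), (C2), and (C3′) hold. □

## 4. Examples

The first example satisfies Theorem 8 but not the strictness assumptions of [1, 9].

**Example 1.** Let $C=E$ be complex $\ell_p$, $1<p<\infty$, regarded as a real space, with unit vectors $\mathbf e_0,\mathbf e_1,\dots$. Put $B_kx=\sqrt{-1}\,x(k)\mathbf e_k$. The operators $e^{tB_k}$ are isometries, so $\langle B_kx,Jx\rangle=0$ for all $x$.

For $i,j\geq1$, let $T_i=I-B_{2i-1}$ and $A_j=B_{2j}$. Each $T_i$ is a 2-Lipschitz pseudocontraction that is not strict. Each $A_j$ is accretive and 1-Lipschitz, but not inverse strongly accretive. Here $\mathcal F=\mathbb C\mathbf e_0$. With $\gamma_j=1/2$ and $f\equiv u$, case (b) of Theorem 8 gives $x_n\to u(0)\mathbf e_0$.

The second example shows that the restriction on $q$ is needed for the parameters (8).

**Example 2.** *Let $m\ge2$ and $q>m+1$. There are a smooth $q$-uniformly convex space $E$ of real dimension $2m+2$, a linear pseudocontraction $T$, a linear $A_1$ with $I-A_1$ nonexpansive, and a constant mapping $f$ with the following property. For $C=E$ we have $\mathcal F=\{0\}$, but scheme (9) in case (a), with the parameters (8), $c_n=1/4$, and $\gamma_1=e_1=1$, does not converge to $0$ from any starting point.*

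We use three published facts.

- **(F1)** For $s\geq2$, a space is $s$-uniformly convex if and only if, for some $K\ge1$,
$$\|x\|^s+\|y/K\|^s\le\tfrac12\big(\|x+y\|^s+\|x-y\|^s\big)\quad\text{for all }x,y;\tag{18}$$
see [2].
- **(F2)** If $1<p\le s$, an $\ell_p$-sum of two $s$-uniformly convex spaces is $s$-uniformly convex [23].
- **(F3)** A complex interpolation space $[X_0,X_1]_\vartheta$, $0<\vartheta<1$, is uniformly convex if one of $X_0,X_1$ is [24].

We also use that, in finite dimensions, complex interpolation preserves linear contractions and commutes isometrically with duality and with the formation of vector-valued $L_p$ spaces [25].

*The operators.* Let $X$ be the complex vector space of functions $v(\tau)=P(\tau)e^{-\tau}$ on $[0,\infty)$, where $P$ is a polynomial of degree at most $m$. Define
$$Av=-v',\qquad S_tv=v(\cdot+t)=e^{-tA}v,\qquad z(\tau)=\frac{\tau^me^{-\tau}}{m!},\qquad\phi_k(v)=\int_0^\infty A^kv\,d\tau.$$
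For $k\ge1$ we have $\phi_k(v)=(-1)^{k-1}v^{(k-1)}(0)$. Thus $\phi_0,\dots,\phi_m$ are coordinates on $X$, and
$$\phi_0(z)=1,\qquad\phi_1(z)=\dots=\phi_m(z)=0.\tag{19}$$

Call a norm on $X$ *admissible* if $z$, $\phi_0$, and all $S_t$, $t\ge0$, have norm at most $1$. The norm $|v|_1=\int_0^\infty|v|\,d\tau$ is admissible. It is smooth, because a nonzero $v\in X$ has only finitely many zeros.

*An admissible $(m+1)$-uniformly convex norm.* Put
$$\omega(t)=1-\phi_0(S_tz)=\int_0^tz\,d\tau,\qquad p_k=\frac{m+1}{m+1-k}\quad(1\le k\le m).$$
As $t\downarrow0$, we have $\omega(t)\sim t^{m+1}/(m+1)!$ and $\phi_k(S_tz)=O(t^{m+1-k})$. Also, $\omega$ is increasing and $\phi_k(S_tz)$ is bounded. Hence, for some $K_0$,
$$|\phi_k(S_tz)|^{p_k}\le K_0\,\omega(t)\qquad(t\ge0,\ 1\le k\le m).$$

Let $\chi_0=1$, $\chi_k=\chi_{k-1}/(2p_k)$, and $\epsilon=\chi_m/K_0$. Define
$$N_0=|\phi_0|,\qquad N_k=\big(N_{k-1}^{p_k}+\epsilon|\phi_k|^{p_k}\big)^{1/p_k}\quad(1\le k\le m).$$
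By (F2), $N_m$ is an $(m+1)$-uniformly convex norm. By induction, $N_k(S_tz)\le1-\chi_k\omega(t)$. Indeed, the bound for $k-1$ gives $N_k(S_tz)^{p_k}\le1-\chi_{k-1}\omega(t)/2$, and $(1-a)^{1/p_k}\le1-a/p_k$ for $0\le a\le1$. Consequently
$$|v|_0=\sup_{t\ge0}N_m(S_tv)$$
is an admissible norm.

Since $S_t\to0$ as $t\to\infty$, this supremum is attained in an interval $[0,t_0]$ that does not depend on $v$. The operators $S_t$ are invertible, so on that interval $N_m(S_ty)\ge c|y|_0$ for some $c>0$ and all $y$. Apply (18) for $N_m$ to $S_tx$ and $S_ty$, at a time $t\le t_0$ with $N_m(S_tx)=|x|_0$. This gives (18) for $|\cdot|_0$, with $s=m+1$ and some constant $K\ge1$.

*The space.* Let $X_k=(X,|\cdot|_k)$ for $k=0,1$, and let
$$E=[X_0,X_1]_\vartheta,\qquad\frac{1-\vartheta}{m+1}=\frac1q.$$
The norm of $E$ is admissible.

Inequality (18) says that
$$(u,v)\mapsto\Big(\frac{u+v}2,\frac{u-v}{2K}\Big)$$
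is a contraction from the vector-valued $L_s$ space over two points of mass $1/2$ to the corresponding space over two points of mass $1$. This holds for $X_0$ with $s=m+1$, and trivially for $X_1$ with $s=\infty$. By interpolation it holds for $E$ with $s=q$, so $E$ is $q$-uniformly convex.

The finite-dimensional space $X_1^*$ is strictly convex, hence uniformly convex. By (F3), so is $E^*$. Thus $E$, regarded as a real space, satisfies $(H_q)$.

*The iteration.* Since $\|S_t\|\le1$, we have $\langle v-S_tv,Jv\rangle\ge0$. Dividing by $t$ and letting $t\downarrow0$ shows that $A$ is accretive. Put
$$T=I-A,\qquad\Pi v=\phi_0(v)z,\qquad A_1=I-\Pi,\qquad f\equiv z.$$
Then $\|\Pi\|\le1$, and $\mathcal F=\{0\}$ because $A$ is injective.

Induction on $l$ shows that $y_{n,l}=x_n+\sum_{k=1}^lO(\lambda_n^k)A^kx_n$, with scalar coefficients. Scheme (9) therefore takes the form
$$x_{n+1}=\alpha_nz+(1-\alpha_n)\Big(\tfrac34x_n+\tfrac14\Pi x_n+\sum_{k=1}^mO(\lambda_n^k)A^kx_n\Big).\tag{20}$$

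Suppose that $\{x_n\}$ is bounded. We claim that
$$\phi_j(x_n)=O(\lambda_n^{m+1-j})\qquad(1\le j\le2m).$$
For $j>m$, this follows from boundedness. For $1\le j\le m$, (19) and (20) give
$$|\phi_j(x_{n+1})|\le\tfrac34|\phi_j(x_n)|+K\sum_{k=1}^m\lambda_n^k|\phi_{j+k}(x_n)|.$$
Since $\lambda_{n+1}/\lambda_n\to1$, the claim follows by downward induction on $j$.

Applying $\phi_0$ to (20) now gives
$$|\phi_0(x_{n+1})-1|\le(1-\alpha_n)|\phi_0(x_n)-1|+O(\lambda_n^{m+1}).$$
Here $\lambda_n^{m+1}=o(\alpha_n)$ and $\sum\alpha_n=\infty$. Hence $\phi_0(x_n)\to1$, and $x_n\not\to0$. □

**Remark 3.** Theorem 8 extends [5, Theorem 10] from Hilbert space to all $L_p$, $1<p<\infty$, and from finite to countable families. In case (b), it also replaces inverse strong accretivity by accretivity and Lipschitz continuity. For $m=2$, a step still uses two values of one pseudocontraction, together with one operator value and one retraction per inequality. The proof covers every contraction constant $\rho<1$, whereas the use of estimate (32) in [5] requires $\rho<1/2$.

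**Remark 4.** Compared with [1, 9], Theorem 8 needs no strictness assumption. Compared with [10, 11], it treats families with no relation between their members other than a common solution. Unlike [13–15], it solves no implicit equation, since resolvents appear only in the proof. The common Lipschitz constant $L$ can always be arranged by replacing $T_i$ with $(1-t_i)I+t_iT_i$ for small $t_i>0$.

**Remark 5.** Example 2 concerns the parameters (8) with $c_n=1/4$. It does not exclude convergence for other parameters, and it does not decide the endpoint $q=m+1$. Outside Hilbert space, Theorem 8 requires $\lambda_n\to0$, and we do not know whether constant steps are admissible in $L_p$.

## References

[1] K. Aoyama, H. Iiduka, and W. Takahashi, "Weak convergence of an iterative sequence for accretive operators in Banach spaces," *Fixed Point Theory Appl.*, Article ID 35390, 2006.

[2] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, vol. 115, pp. 463–482, 1994.

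[3] C. E. Chidume and S. A. Mutangadura, "An example on the Mann iteration method for Lipschitz pseudocontractions," *Proc. Amer. Math. Soc.*, vol. 129, pp. 2359–2363, 2001.

[4] S. Ishikawa, "Fixed points by a new iteration method," *Proc. Amer. Math. Soc.*, vol. 44, pp. 147–150, 1974.

[5] M. A. Alghamdi, N. Shahzad, and H. Zegeye, "On solutions of variational inequality problems via iterative methods," *Abstr. Appl. Anal.*, Article ID 424875, 2014.

[6] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *J. Math. Anal. Appl.*, vol. 241, pp. 46–55, 2000.

[7] L.-C. Ceng and Q. Yuan, "Composite inertial subgradient extragradient methods for variational inequalities and fixed point problems," *J. Inequal. Appl.*, 2019, doi:10.1186/s13660-019-2229-x.

[8] L. O. Jolaoso and M. Aphane, "Strong convergence inertial projection and contraction method with self adaptive stepsize for pseudomonotone variational inequalities and fixed point problems," *J. Inequal. Appl.*, 2020, doi:10.1186/s13660-020-02536-0.

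[9] H. Zegeye and N. Shahzad, "Extragradient method for solutions of variational inequality problems in Banach spaces," *Abstr. Appl. Anal.*, Article ID 832548, 2013.

[10] C. E. Chidume and H. Zegeye, "Approximate fixed point sequences and convergence theorems for Lipschitz pseudocontractive maps," *Proc. Amer. Math. Soc.*, vol. 132, pp. 831–840, 2004.

[11] C. E. Chidume and H. Zegeye, "Strong convergence theorems for common fixed points of uniformly L-Lipschitzian pseudocontractive semi-groups," *Appl. Anal.*, vol. 86, pp. 353–366, 2007.

[12] S. M. Kang and A. Rafiq, "On convergence results for Lipschitz pseudocontractive mappings," *J. Appl. Math.*, Article ID 902601, 2012.

[13] J. S. Jung, "Iterative methods for pseudocontractive mappings in Banach spaces," *Abstr. Appl. Anal.*, Article ID 643602, 2013.

[14] K. Aoyama and M. Toyoda, "Approximation of common fixed points of strongly nonexpansive sequences in a Banach space," arXiv:1804.10757, 2018.

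[15] M. O. Uba, "A viscosity-Halpern hybrid scheme for countable families of equilibrium and variational inequality problems," arXiv:2606.03088, 2026.

[16] A. Nemirovski, "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM J. Optim.*, vol. 15, pp. 229–251, 2004.

[17] L. D. Popov, "A modification of the Arrow–Hurwicz method for search of saddle points," *Math. Notes*, vol. 28, pp. 845–848, 1980.

[18] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, vol. 1, American Mathematical Society, 2000.

[19] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Anal.*, vol. 16, pp. 899–912, 2008.

[20] K. Goebel and S. Reich, *Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings*, Marcel Dekker, 1984.

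[21] R. E. Bruck, "Properties of fixed-point sets of nonexpansive mappings in Banach spaces," *Trans. Amer. Math. Soc.*, vol. 179, pp. 251–262, 1973.

[22] S. Reich, "Strong convergence theorems for resolvents of accretive operators in Banach spaces," *J. Math. Anal. Appl.*, vol. 75, pp. 287–292, 1980.

[23] T. Figiel, "On the moduli of convexity and smoothness," *Studia Math.*, vol. 56, pp. 121–155, 1976.

[24] M. Cwikel and S. Reisner, "Interpolation of uniformly convex Banach spaces," *Proc. Amer. Math. Soc.*, vol. 84, pp. 555–559, 1982.

[25] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*, Springer, 1976.
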